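\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\III}{\mathrm{III}}
\newcommand{\fnn}{\mathrm{NN}}
\newcommand{\mlp}{\mathrm{MLP}}
\newcommand{\one}{\mathbf 1}

\numberwithin{equation}{section}

\title{A Short Proof of the Exact Representation of Finite Element Functions by Two-Hidden-Layer Networks}
\author{Claude}
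\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hu, Jin, and Xu showed that finite element functions of degree $k$ on a simplicial mesh are represented pointwise, with explicit widths, by networks that use $\mathrm{ReLU}^0$ and $\mathrm{ReLU}$ in the first hidden layer and $\mathrm{ReLU}^k$ in the second. We give a short proof of their theorem. One identity produces a family of second-layer neurons that are themselves piecewise polynomials on the mesh. Differentiation in the weights shows that the family spans, and any basis taken from it serves as the second layer. The zero-skeleton, prescribed-skeleton, and continuous cases follow together, without barycentric estimates or lattice unisolvence. In both discontinuous cases the second-layer width equals the dimension of the scalar space, which is minimal when the hidden layers do not depend on the target. The storage remains linear in the number of elements, and the output weights have a closed form.
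\end{abstract}

\section{Introduction}

When a finite element space is contained in a class of neural networks, the networks inherit its error estimates, at a cost measured by their depth and width. For piecewise linear functions, such inclusions go back to Arora et al.~\cite{arora} and He et al.~\cite{helixuzheng}. Jin~\cite{jin} obtained two-hidden-layer ReLU representations away from the mesh skeleton, and Brunck et al.~\cite{brunck} have since shown that two hidden layers can simulate every ReLU network. He and Xu~\cite{hexu} treated Lagrange elements of any degree with deeper networks. Jumps can be produced by the threshold activation $\mathrm{ReLU}^0$, which Khalife, Cheng, and Basu~\cite{khalife} used for piecewise constants and Longo et al.~\cite{longo} for the discrete de Rham complex.

Hu, Jin, and Xu~\cite{hjx} proved that two hidden layers suffice in every dimension $d$ and for every degree $k$. Consider a mesh with $N_\cT$ elements, $N_\cS$ subsimplices, and $H_\cT$ facet hyperplanes, and put $M=\binom{d+k}{d}$. Their networks have $2H_\cT$ first-layer preactivations, and only the output weights depend on the target. The second layer has width $MN_\cT$ for functions that vanish on the skeleton, $MN_\cS$ for independent polynomial data on all subsimplices, and $MN_\cT$ for continuous functions if the mesh has a half-open decomposition \cite[Theorems~4, 8, and~12]{hjx}. The proof starts from a particular basis of affine powers on each element, justified by unisolvence of the principal lattice. Each basis function is then localized by an estimate in barycentric coordinates, and a network is assembled for each of the three cases.

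Hu and Xu~\cite[Theorems~4.1 and~4.2]{huxu} subsequently proved representability on arbitrary polyhedral partitions of a bounded domain. Those statements carry no width bounds, and for the widths of this architecture they refer to \cite{hjx}. Their polynomial step \cite[Lemma~2.6]{huxu} uses the polarization identity and writes each affine power with two neurons, which separately need not be polynomials.

This paper proves the theorem of \cite{hjx}, widths included, by choosing the basis last. Let $R$ be a set cut out by linear inequalities, and let $\nu_R(\bm x)$ count those that fail at $\bm x$. For every affine function $a$ with $0<a<1$ on the domain,
\begin{align}\label{eq:intro}
 \mathrm{ReLU}^k(a-\nu_R)=a^k\,\one_R .
\end{align}
These functions $a$ form an open set, so their $k$th powers span all polynomials of degree at most $k$. The neurons \eqref{eq:intro} therefore both lie in the piecewise polynomial space and span it, and linear algebra supplies the width. This has three consequences.

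\begin{enumerate}
\item \emph{One argument for all three representations.}
The whole proof consists of Lemma~\ref{lem:span}, Theorem~\ref{thm:main}, and the specialization in Corollary~\ref{cor:fe}. It uses no result from the literature. The reference element, the interpolation lattice, the localization estimate, and the choice of an incident element for each subsimplex are not needed, and neither is polarization.

\item \emph{Smaller widths.}
For prescribed skeleton values, $MN_\cS$ is replaced by the dimension of the space. With the single activation $\mathrm{ReLU}^0+\mathrm{ReLU}$, the first layer needs $2H_\cT+d$ neurons, compared with $4H_\cT$ in \cite{hjx}.

\item \emph{Explicit weights without a linear system.}
Since any basis from the family will do, we may take one whose expansion coefficients have a closed form.
\end{enumerate}

The ingredients are not new. Summing threshold units to detect a polyhedron appears in \cite{khalife}, in \cite[Lemma~2.9]{longo}, and inside the localizers of \cite{hjx}. Switching off a rectified unit by a large negative input is a standard device; compare \cite[Proposition~2.8]{longo}. It may also underlie \cite[Proposition~7.1]{huxu}, whose proof we have not consulted, and we claim no priority for it. The plan of localizing positive affine powers is that of \cite{hjx}. Spanning by affine powers is classical \cite[Chapter~5]{pinkus}, and differentiation in the weights is the method of Leshno et al.~\cite{leshno}. Our contribution is the observation that an open family of neurons inside the target space gives the quantitative theorem directly.

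Section~\ref{sec:prelim} fixes notation and proves the spanning lemma, and Section~\ref{sec:main} proves the representation theorem. Section~\ref{sec:further} treats the single-activation model, the star condition, and storage. Concluding comments are in Section~\ref{sec:conclusion}, and the coefficient formula is in Appendix~\ref{app:coefficients}.

\section{Preliminaries}\label{sec:prelim}

Fix integers $d\geqslant1$ and $k\geqslant0$. We write $\P_k$ for the polynomials on $\R^d$ of total degree at most $k$, so that $\dim\P_k=M$. The meshes, finite element spaces, and network classes below are those of \cite{hjx}.

\subsection{Meshes and cells}\label{sec:cells}

Let $\cT$ be a conforming mesh of a bounded open polyhedral set $\Omega\subset\R^d$, consisting of $N_\cT$ open $d$-simplices. Its nonempty relatively open subsimplices of dimensions $0,\dots,d$ form a partition $\cS$ of $\overline\Omega$, with $N_\cS\leqslant(2^{d+1}-1)N_\cT$ members.

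The facets lie on $H_\cT$ distinct hyperplanes. Choose an affine equation $\ell=0$ for each, and let $\cL$ be the set of the $2H_\cT$ functions $\pm\ell$. Any $d$ facets of one element give $\ell_1,\dots,\ell_d\in\cL$ such that $1,\ell_1,\dots,\ell_d$ is a basis of $\P_1$. We fix these functions.

\begin{definition}[Cell]
A cell is a nonempty set of the form
\begin{align}\label{eq:cell}
 R=\{\bm x\in\overline\Omega:\ \ell(\bm x)>0\text{ for }\ell\in A,\quad \ell(\bm x)\leqslant0\text{ for }\ell\in B\},
 \qquad A,B\subset\cL .
\end{align}
\end{definition}

Because $\cL=-\cL$, the conditions $\ell\geqslant0$ and $\ell=0$ can also be written in this form. An element $\tau$ is given by $d+1$ conditions $\ell_i^\tau>0$ with $\ell_i^\tau\in\cL$. Changing some of the signs $>$ to $=$ gives its subsimplices. Changing any subset of them to $\geqslant$ gives a \emph{half-open simplex} $\widetilde\tau$, which satisfies $\tau\subset\widetilde\tau\subset\overline\tau$. All these sets are cells with at most $2d+2$ inequalities. A \emph{half-open decomposition} is a partition of $\overline\Omega$ consisting of one half-open simplex $\widetilde\tau$ for each $\tau\in\cT$.

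\subsection{Finite element spaces}

For a nonempty family $\cR$ of cells, consider the space of functions on $\overline\Omega$
\begin{align}
 \P_k(\cR)=\operatorname{span}\{p\,\one_R:\ p\in\P_k,\ R\in\cR\}.
\end{align}
The zero-skeleton and prescribed-skeleton discontinuous spaces are, respectively,
\begin{align}
 \mathring{\cV}_k^{\mathrm{DG}}(\cT)=\P_k(\cT),
 \qquad
 \widehat{\cV}_k^{\mathrm{DG}}(\cT)=\P_k(\cS).
\end{align}
The continuous space $\cV_k(\cT)$ consists of the $v\in C(\overline\Omega)$ that agree on each element with a member of $\P_k$. By continuity the agreement extends to the closed element. Hence
\begin{align}\label{eq:inclusion}
 \cV_k(\cT)\subset\P_k(\cR)
 \quad\text{if $\cR$ partitions $\overline\Omega$ and each $R\in\cR$ lies in a closed element.}
\end{align}
For a value space $\E\cong\R^m$ of vectors or tensors, $\P_k(\cR;\E)$ denotes the functions whose $m$ components lie in $\P_k(\cR)$, and likewise for the other spaces.

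\subsection{Network classes}

Put $\varrho_0(t)=\one_{\{t>0\}}$ and $\varrho_j(t)=\max\{t,0\}^j$ for $j\geqslant1$, acting on vectors entry by entry.

\begin{definition}[Networks and realization]
The class $\fnn_d^m(k;n_1,n_2)$ consists of the maps from $\R^d$ to $\R^m$ of the form
\begin{align}
 \bm x\mapsto\bm W_\III\,\varrho_k\bigl(
 \bm W_{\II,0}\,\varrho_0(\bm W_\I\bm x+\bm b_\I)
 +\bm W_{\II,1}\,\varrho_1(\bm W_\I\bm x+\bm b_\I)+\bm b_\II\bigr),
\end{align}
with $\bm b_\I\in\R^{n_1}$, $\bm b_\II\in\R^{n_2}$, and matrices of matching sizes. The subclass with $\bm W_{\II,0}=\bm W_{\II,1}$ is denoted by $\mlp_d^m(k;n_1,n_2)$. A class realizes a function space if, for one fixed choice of the hidden parameters, each function in the space is obtained at every point of $\overline\Omega$ by a choice of $\bm W_\III$.
\end{definition}

Thus independence of the hidden layers from the target is part of every statement below. The members of $\mlp_d^m$ are ordinary perceptrons with first activation $\varrho_\ast=\varrho_0+\varrho_1$. In either class, the widths can be increased by adding unused neurons.

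\subsection{Powers of affine functions}

\begin{lemma}[Open families of powers span]\label{lem:span}
If $U\subset\P_1$ is nonempty and open, then $\{a^k:a\in U\}$ spans $\P_k$.
\end{lemma}

\begin{proof}
Write $a=c_0+c_1x_1+\dots+c_dx_d$. The span is a closed subspace of $\P_k$ that contains $a^k$ for all $\bm c$ in an open set. It therefore contains the partial derivatives of $\bm c\mapsto a^k$ on that set, among them
\begin{align*}
 \partial_{c_0}^{\,k-|\bm\alpha|}\partial_{c_1}^{\alpha_1}\cdots\partial_{c_d}^{\alpha_d}\,a^k=k!\,\bm x^{\bm\alpha},
 \qquad|\bm\alpha|\leqslant k.
\end{align*}
These monomials span $\P_k$.
\end{proof}

\section{Pointwise realization of finite element functions}\label{sec:main}

\subsection{Representation on a family of cells}

\begin{theorem}[A basis of neurons]\label{thm:main}
Let $\cR$ be a nonempty family of cells and $n=\dim\P_k(\cR)$. Then $\fnn_d^m(k;2H_\cT,n)$ realizes $\P_k(\cR;\E)$.
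\end{theorem}

\begin{proof}
Take the members of $\cL$ as the first-layer preactivations. For a cell $R$ as in \eqref{eq:cell}, the number of violated inequalities is
\begin{align}\label{eq:nu}
 \nu_R=\sum_{\ell\in A}\bigl(1-\varrho_0(\ell)\bigr)+\sum_{\ell\in B}\varrho_0(\ell).
\end{align}
Every $a\in\P_1$ is a linear combination of $1$ and the functions $\ell_i=\varrho_1(\ell_i)-\varrho_1(-\ell_i)$, $1\leqslant i\leqslant d$. Hence $\varrho_k(a-\nu_R)$ is a single second-layer neuron.

Let $U=\{a\in\P_1:0<a<1\text{ on }\overline\Omega\}$. This set contains the constant $1/2$, and it is open because $\overline\Omega$ is compact. Since $\nu_R=0$ on $R$ and $\nu_R\geqslant1$ on $\overline\Omega\setminus R$,
\begin{align}\label{eq:gate}
 \varrho_k(a-\nu_R)=a^k\,\one_R\quad\text{on }\overline\Omega,
 \qquad a\in U,\ R\in\cR .
\end{align}
By Lemma~\ref{lem:span}, these neurons span exactly $\P_k(\cR)$, so $n$ of them form a basis. Use these as the second layer. The $i$th row of $\bm W_\III$ lists the coordinates, in this basis, of the $i$th component of the target.
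\end{proof}

\subsection{Discontinuous and continuous finite elements}

The following statement contains Theorems~4, 8, and~12 and Corollaries~5 and~9 of \cite{hjx}. For $\sigma\in\cS$, put $M_\sigma=\binom{\dim\sigma+k}{k}\leqslant M$.

\begin{corollary}[The representation theorem of Hu, Jin, and Xu]\label{cor:fe}
The class $\fnn_d^m(k;2H_\cT,n)$ realizes
\begin{enumerate}
\item[(i)] $\mathring{\cV}_k^{\mathrm{DG}}(\cT;\E)$, with $n=MN_\cT$;
\item[(ii)] $\widehat{\cV}_k^{\mathrm{DG}}(\cT;\E)$ and its subspace $\cV_k(\cT;\E)$, with $n=\sum_{\sigma\in\cS}M_\sigma\leqslant MN_\cS$;
\item[(iii)] $\cV_k(\cT;\E)$, with $n=MN_\cT$, if $\cT$ has a half-open decomposition.
\end{enumerate}
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:main}, let $\cR$ be $\cT$, $\cS$, or the half-open decomposition, and use \eqref{eq:inclusion} for the continuous space. In each case the cells are disjoint and convex, and a cell of dimension $j$ contributes $\binom{j+k}{k}$ to $\dim\P_k(\cR)$.
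\end{proof}

\begin{remark}[Minimality]
Once the hidden parameters are fixed, every output component lies in the span of the second-layer neurons. The values of $n$ in Theorem~\ref{thm:main} and in (i) and (ii) therefore cannot be lowered, whatever first layer is used. No minimality is claimed for the continuous space.
\end{remark}

\begin{remark}[General meshes]
The proof of Theorem~\ref{thm:main} uses only that $\overline\Omega$ is compact, that $\cL=-\cL$, and that $\cL\cup\{1\}$ spans $\P_1$. It applies unchanged to meshes of convex polytopes, with or without hanging nodes.
\end{remark}

\section{Further width and storage bounds}\label{sec:further}

The representation theorem is now proved. This section recovers the accompanying size estimates of \cite{hjx}.

\subsection{A single first-layer activation}

\begin{corollary}[Ordinary perceptrons]\label{cor:mlp}
Theorem~\ref{thm:main} and Corollary~\ref{cor:fe} also hold for the class $\mlp_d^m(k;2H_\cT+d,n)$.
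\end{corollary}

\begin{proof}
Scale $\cL$ so that $|\ell|\leqslant1/2$ on $\overline\Omega$, and choose $C$ with $x_i+C>0$ there for all $i$. Let the first layer consist of $\varrho_\ast(\ell)$ for $\ell\in\cL$ and $\varrho_\ast(x_i+C)$ for $1\leqslant i\leqslant d$. The last $d$ neurons equal $x_i+C+1$ on $\overline\Omega$, so together with the bias they supply all affine functions. Replace \eqref{eq:nu} by
\begin{align}
 \nu_R=\sum_{\ell\in A}2\bigl(1+\ell-\varrho_\ast(\ell)\bigr)+\sum_{\ell\in B}\varrho_\ast(\ell).
\end{align}
On $\overline\Omega$, each term is $0$ where its inequality holds and at least $1$ where it fails. Thus \eqref{eq:gate} and the rest of the proof remain valid.
\end{proof}

Since $H_\cT\geqslant d+1$, this first layer is narrower than the one of width $4H_\cT$ in \cite{hjx}.

\subsection{Continuous functions on an arbitrary mesh}

The \emph{star condition} of \cite{hjx} asks for a point $\bm z\in\Omega$, on no mesh hyperplane, such that $(1-t)\bm x+t\bm z\in\Omega$ for all $\bm x\in\overline\Omega$ and $0<t\leqslant1$. The next proof uses the classical perturbation toward $\bm z$; see \cite[Corollary~5.3.5]{beck} and \cite[Lemma~13]{hjx}.

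\begin{corollary}[Boundary correction]\label{cor:star}
On every mesh, $\fnn_d^m(k;2H_\cT,n)$ realizes $\cV_k(\cT;\E)$ with
\begin{align}
 n=MN_\cT+\sum_{\sigma\in\cS,\ \sigma\subset\partial\Omega}M_\sigma .
\end{align}
Under the star condition, $n=MN_\cT$ suffices.
\end{corollary}

\begin{proof}
Take $\bm z$ on no mesh hyperplane, using the point from the star condition if there is one. Form $\widetilde\tau$ by weakening $\ell_i^\tau>0$ to $\ell_i^\tau\geqslant0$ exactly when $\ell_i^\tau(\bm z)>0$. Fix $\bm x\in\overline\Omega$ and put $\bm y=(1-t)\bm x+t\bm z$. For small $t>0$ and all $\ell\in\cL$, the number $\ell(\bm y)$ has the sign of $\ell(\bm x)$ if $\ell(\bm x)\neq0$, and the sign of $\ell(\bm z)$ otherwise. So $\bm y$ lies on no mesh hyperplane, and $\bm x\in\widetilde\tau$ if and only if $\bm y\in\tau$.

It follows that the sets $\widetilde\tau$ are disjoint and cover $\Omega$, and that under the star condition they cover $\overline\Omega$. Each is a union of members of $\cS$, so the uncovered part of $\overline\Omega$ is a union of subsimplices contained in $\partial\Omega$. Add these as further cells, and apply \eqref{eq:inclusion} and Theorem~\ref{thm:main}.
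\end{proof}

\subsection{Sparse storage}

\begin{corollary}[Linear storage]\label{cor:storage}
For fixed $d$, $k$, and $m$, the number of stored parameters in Corollaries~\ref{cor:fe}--\ref{cor:star} is comparable to $N_\cT$. For $k\geqslant1$ and shape-regular meshes, it is also comparable to $\dim\cV_k(\cT)$.
\end{corollary}

\begin{proof}
The first layer has at most $(d+1)(2H_\cT+d)$ parameters, and $H_\cT\leqslant(d+1)N_\cT$. A second-layer neuron has a bias, at most $2d+(2d+2)$ incoming weights, and $m$ outgoing weights. There are between $N_\cT$ and $2^{d+1}MN_\cT$ such neurons, which proves the first claim. Shape regularity bounds the number of elements at a vertex by a constant $\Delta$. As in \cite[Corollary~15]{hjx}, counting vertices then gives $(d+1)N_\cT/\Delta\leqslant\dim\cV_1(\cT)\leqslant\dim\cV_k(\cT)\leqslant MN_\cT$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

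A piecewise polynomial space on a family of cells is spanned by second-layer neurons that belong to it, and so it has a basis of neurons. This one fact yields the exact representations of \cite{hjx} together with their widths and their target-independent hidden layers. The mesh enters only through the inequalities that define the cells. The argument does not determine the least second-layer width for continuous elements, and it does not address the conditioning of the coefficients.

\appendix
\section{Closed-form output coefficients}\label{app:coefficients}

Here we make the choice of basis in Theorem~\ref{thm:main} explicit for the disjoint convex cells used above. After a translation and dilation, which the first layer absorbs, assume $\overline\Omega\subset[0,1]^d$. Then the $M$ functions
\begin{align}
 a_{\bm\beta}=\frac{1+\bm\beta\cdot\bm x}{k+2},
 \qquad\bm\beta\in\mathbb N_0^d,\quad|\bm\beta|\leqslant k,
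\end{align}
belong to $U$. They are the Cartesian counterparts of the affine functions in \cite[Lemma~2]{hjx}. The coefficients below are finite difference weights, generated from powers of the logarithm as in Fornberg~\cite{fornberg}. An explicit expansion on a tensor grid is given in \cite[Lemma~1]{hemaoxu}.

\begin{lemma}[Expansion of monomials]\label{lem:explicit}
For $|\bm\alpha|\leqslant k$, let $\sum_{|\bm\beta|\leqslant k}c_{\bm\alpha\bm\beta}\bm z^{\bm\beta}$ be the Taylor polynomial of total degree $k$ of $\prod_{i=1}^d(\log z_i)^{\alpha_i}$ at $\bm z=(1,\dots,1)$. Then
\begin{align}\label{eq:explicit}
 \bm x^{\bm\alpha}=\frac{(k-|\bm\alpha|)!}{k!}\sum_{|\bm\beta|\leqslant k}c_{\bm\alpha\bm\beta}\,(1+\bm\beta\cdot\bm x)^k .
\end{align}
\end{lemma}

\begin{proof}
Substituting $z_i=e^{x_i}$ gives $\sum_{\bm\beta}c_{\bm\alpha\bm\beta}e^{\bm\beta\cdot\bm x}=\bm x^{\bm\alpha}+O(|\bm x|^{k+1})$ as $\bm x\to\bm0$. Compare the homogeneous parts of degree $j\leqslant k$. The sum $\sum_{\bm\beta}c_{\bm\alpha\bm\beta}(\bm\beta\cdot\bm x)^j$ equals $j!\,\bm x^{\bm\alpha}$ if $j=|\bm\alpha|$ and vanishes otherwise. Multiplying by $\binom kj$ and summing over $j$ gives \eqref{eq:explicit}.
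\end{proof}

Suppose that $\bm v\in\P_k(\cR;\E)$ equals $\sum_{\bm\alpha}\bm p_{R,\bm\alpha}\bm x^{\bm\alpha}$ on each cell $R$. By \eqref{eq:gate} and \eqref{eq:explicit}, the network is
\begin{align}\label{eq:network}
 \bm v=\sum_{R\in\cR}\sum_{|\bm\beta|\leqslant k}\bm u_{R,\bm\beta}\,\varrho_k(a_{\bm\beta}-\nu_R),
 \qquad
 \bm u_{R,\bm\beta}=(k+2)^k\sum_{|\bm\alpha|\leqslant k}\frac{(k-|\bm\alpha|)!}{k!}\,c_{\bm\alpha\bm\beta}\,\bm p_{R,\bm\alpha}.
\end{align}
The linear map from $\bm p_R$ to $\bm u_R$ depends only on $d$ and $k$. If $\dim R=j<d$, write $\bm v|_R$ as a polynomial in $j$ of the coordinates, chosen to parametrize the affine hull of $R$. Since $c_{\bm\alpha\bm\beta}=0$ whenever $\alpha_i=0<\beta_i$ for some $i$, only the $\binom{j+k}{k}$ indices $\bm\beta$ supported on these coordinates occur. Thus \eqref{eq:network} attains the widths of Corollary~\ref{cor:fe}.

\begin{remark}[Local coordinates and values outside the domain]
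The networks of \cite{hjx} use element coordinates and vanish outside $\overline\Omega$. The representation theorem requires neither property, but both can be restored in $\fnn_d^m$ at the same widths by a variant of their estimate. Let $R$ be a subsimplex or half-open simplex of an element $\tau$ with vertices $\bm x_i$ and barycentric coordinates $\lambda_i$, which are positive multiples of the $\ell_i^\tau$. If $a$ is affine and $0<a<1$ on $\overline\tau$, then
\begin{align*}
 a=\sum_{i=0}^d a(\bm x_i)\lambda_i\leqslant\sum_{i=0}^d\varrho_1(\lambda_i)=1+\sum_{i=0}^d\varrho_1(-\lambda_i)\qquad\text{on }\R^d.
\end{align*}
Adding $\sum_i\varrho_1(-\lambda_i)$ to \eqref{eq:nu} therefore makes \eqref{eq:gate} valid on all of $\R^d$ for such $a$. One may then use $(\lambda_1,\dots,\lambda_d)$ in place of $\bm x$ in \eqref{eq:network}, so that the map from Lagrange nodal values to output weights is the same on every element.
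\end{remark}

\end{document}
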